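\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\fs}{f_\star}
\newcommand{\fd}{f_\diamond}
\newcommand{\Ds}{\Delta_\star}
\newcommand{\Dd}{\Delta_\diamond}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{One Attack per Input Suffices: Optimal Bounds Between\\ Adversarial Transferability and Knowledge Transferability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pre-trained model can often be fine-tuned to a new task, and an attack on one model often works on another. Liang et al.\ (2021) connected these two kinds of transferability. Their theory uses $n$ orthogonal, infinitesimal perturbations of each input in $\R^n$, assumes smooth models, and has additive errors that remain even when transfer is perfect. We prove a two-sided bound that uses one nearly optimal attack per input, at a finite radius and in any norm. It holds for all Lipschitz models, including ReLU networks, has no additive error, and does not depend on the dimension. For data of radius $B$, an $L$-Lipschitz model, attacks within $\eta$ of optimal and a Wasserstein shift $\tau$, the two squared transfer errors agree up to a factor $O(B^3L^2/(\tau\eta^2))$. For data generated from a bounded log-concave latent variable, no shift is needed and the factor is $O(B^2L^2/\eta^2)$. Both orders are optimal in every dimension and every norm. In the original infinitesimal setting we also remove both additive errors, with the exact optimal constant in the direction from attacks to knowledge.
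\end{abstract}

\section{Introduction}

A common way to solve a new learning task is to keep a pre-trained source model fixed and fit an affine layer on top of it. The loss of the fitted model measures \emph{knowledge transferability}. A second way to compare two models is to attack one and observe the effect on the other. This measures \emph{adversarial transferability}, the property behind many black-box attacks.

\citet{liang} proved that each indicates the other, in two steps. Their Theorem 3.1 expresses a distance between the Jacobians of the models through the transfer of all $n$ singular directions of one Jacobian. Their Theorem 3.2 compares this distance with the fine-tuning loss, up to a distribution shift and additive smoothness terms. However, only the first singular direction is an attack in the usual sense, and their practical metrics use only that one. Real attacks also have a finite radius, and real networks are often not smooth. We therefore ask:

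\begin{quote}\itshape
Can the transfer of one strong attack per input certify knowledge transfer? If so, what is the best possible guarantee?
\end{quote}

\noindent\textbf{Technical Contributions.}
\begin{itemize}
\item We prove that the transfer of one nearly optimal, finite-radius attack per input bounds the fine-tuning loss, and conversely (Theorem~\ref{thm:main}). The bounds are multiplicative and dimension-free, and need no differentiability. For log-concave latent data, the attacked inputs follow the data distribution exactly.
\item We prove matching lower bounds, valid for every way of choosing the inputs and the attacks (Theorem~\ref{thm:lower}). In particular, exactly optimal attacks admit no such guarantee.
\item In the infinitesimal setting, we replace the $n$ attacks in the identity of Liang et al.\ by one (Theorem~\ref{thm:identity}). We also give optimal forms, free of additive error, of both of their inequalities (Theorems~\ref{thm:sharp} and~\ref{thm:converse}).
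\end{itemize}

\noindent\textbf{Related Work.}
The closest work is \citet{liang}, whose framework and least-squares argument we use. We know of no later sharpening of their theorems. Adversarial transferability has been bounded through gradient similarity and smoothness \citep{trs}, and deduced from the agreement of two classifiers under a generative model of the data \citep{fawzi}. Its use as a measure of model similarity has been studied empirically \citep{hwang,west}. These works do not bound a fine-tuning loss. \citet{srinivas} relate Jacobian matching to distillation with input noise, and \citet{czarnecki} match Jacobians through random projections. Theorem~\ref{thm:identity} adapts that idea to nearly optimal attacks. Our proofs also borrow random starts for attacks \citep{tramer,madry}, path arguments for spectral gaps \citep{diaconis}, and the spherical gradient formula \citep{flaxman}. The log-concave case rests on the moment-measure diffusion of \citet{klartag}; see also \citet{fathi}. We turn that diffusion into a Markov chain with bounded steps.

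\section{Adversarial Transferability and Knowledge Transferability}\label{sec:prelim}

\textbf{Notation.}
The input space $\R^n$ carries an arbitrary norm $\|\cdot\|$, which defines attack budgets, Lipschitz constants and the Wasserstein distance $W_1$. The Euclidean norm is $|\cdot|$, and $\widehat v=v/|v|$, with $0/0=0$. The Jacobian of $f$ is $Df$. For a distribution $\mu$, we write $\|f\|_\mu^2=\E_\mu|f|^2$, $\|Df\|_\mu^2=\E_\mu\|Df\|_F^2$ and $\Var_\mu f=\min_b\|f-b\|_\mu^2$.

The source model $f_S$ and the target reference model $f_T$ are continuous vector-valued maps on $\R^n$. We let $(\star,\diamond)$ be $(T,S)$ or $(S,T)$, and attacks are generated against $\fs$. Liang et al.\ measure its output in the seminorm of a positive semi-definite matrix $H_\star$. Replacing $\fs$ by $H_\star^{1/2}\fs$ reduces that case to ours. The data distribution $\D$ is supported in a closed ball of radius $B>0$ centered at $x_0$.

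\medskip\noindent\textbf{Knowledge Transferability.}
The \emph{function matching distance} and, for $C^1$ models, the \emph{gradient matching distance} are
\[
F(\mu)=\min_{g\text{ affine}}\|\fs-g\circ\fd\|_\mu,\qquad
G(\mu)=\min_{W}\|D\fs-W D\fd\|_\mu .
\]
For $(\star,\diamond)=(T,S)$, $F(\D)$ is the loss of fine-tuning the source model to the target model.

\medskip\noindent\textbf{Adversarial Attacks.}
Fix a radius $\epsilon>0$. The white-box loss at $x$ is
\[
\ell_\star(x)=\max_{\|\delta\|\le\epsilon}|\fs(x+\delta)-\fs(x)|,
\]
and $\ell_\diamond$ is defined in the same way. An attack $\delta$ at $x$ causes the deviations
\[
\Ds=\fs(x+\delta)-\fs(x),\qquad \Dd=\fd(x+\delta)-\fd(x).
\]
It is \emph{$\eta$-optimal} if $\|\delta\|\le\epsilon$ and $|\Ds|\ge\ell_\star(x)-\eta$.

\begin{definition}[Attack Plan]
An attack plan $\pi$ is a joint law of an input $x$ and one attack $\delta$, with square-integrable deviations. Its \emph{shift} is $W_1(\D,\mathrm{law}(x))$. It is $\eta$-optimal if $\delta$ is almost surely $\eta$-optimal at $x$. We write $\D_\pi$ for the equal mixture of the laws of $x$ and $x+\delta$.
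\end{definition}

\noindent\textbf{Adversarial Transferability.}
We measure transfer by how well the effect of an attack on one model predicts its effect on the other.

\begin{definition}[Attack Matching Distance]
$R(\pi)^2=\min_W\E_\pi|\Ds-W\Dd|^2$.
\end{definition}

This quantity is built from the magnitude and direction metrics of Liang et al. Let primes denote an independent sample from $\pi$, and put
\begin{equation}\label{eq:metrics}
a_1=\frac{|\Dd|}{\ell_\diamond(x)},\qquad
a_2=\langle\widehat{\Ds},\widehat{\Ds'}\rangle\,\langle\widehat{\Dd},J^\dagger\widehat{\Dd'}\rangle,\qquad
v=\ell_\diamond(x)\,|\Ds|\,a_1,
\end{equation}
where $J=\E[\Dd\Dd^\top]$. Here $a_1$ is their first metric, evaluated at our attack. The quantity $a_2$ corresponds to the $(1,1)$ entry of their matrix $A_2$, with $J$ now computed from that attack alone.

\begin{proposition}\label{prop:ls}
$R(\pi)^2=\E|\Ds|^2-\E[v\,a_2\,v']$.
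\end{proposition}

\noindent\textbf{Problem of Interest.}
We seek an $\eta$-optimal plan of small shift for which $R$ and $F$ bound each other. Some slack $\eta>0$ is necessary: Appendix~\ref{app:example} gives linear models whose exact attacks transfer perfectly, although fine-tuning is no better than a constant prediction.

\section{Theoretical Analysis}\label{sec:theory}

\textbf{Overview.}
Subsection~\ref{sub:main} connects $R$ to $F$ directly, at a finite radius, and shows that the connection is optimal. Subsections~\ref{sub:identity} and~\ref{sub:sharp} return to the infinitesimal setting and sharpen the two steps through $G$. Subsection~\ref{sub:labels} passes to the true labels. The proofs of the theorems are in Appendix~\ref{app:proofs}.

\subsection{One Attack Indicates the Function Matching Distance, and Vice Versa}\label{sub:main}

Call $\D$ \emph{latent log-concave at scale $B$} if it is the law of $\Phi(Z)$, where $Z$ has a log-concave law on the closed Euclidean unit ball of some $\R^k$, and $\Phi$ is a $B$-Lipschitz map from that ball to $(\R^n,\|\cdot\|)$. In the Euclidean norm, this includes every log-concave distribution of radius $B$. It also allows data on curved, low-dimensional sets.

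\begin{theorem}\label{thm:main}
Let $\fs$ be $L$-Lipschitz and let $0<\eta\le L\min(\epsilon,B)$. Consider either of the following cases.
\begin{itemize}
\item[(a)] $\D$ is arbitrary, $0<\tau\le B/2$, and $\Lambda=B^3L^2/(\tau\eta^2)$.
\item[(b)] $\D$ is latent log-concave at scale $B$, $\tau=0$, and $\Lambda=B^2L^2/\eta^2$.
\end{itemize}
There is an $\eta$-optimal plan $\pi$ of shift at most $\tau$ such that, simultaneously for all continuous $\fd$,
\[
F(\D)^2\le C\Lambda\,R(\pi)^2
\qquad\text{and}\qquad
\tfrac14R(\pi)^2\le F(\D_\pi)^2\le C\Lambda\,R(\pi)^2 .
\]
One may take $C=22$ in case (a) and $C=10^6$ in case (b).
\end{theorem}

\noindent\textbf{Interpretation of Theorem~\ref{thm:main}.}
The first inequality certifies knowledge transfer on the original data. The second is an equivalence under a single distribution $\D_\pi$, which is within $\tau+\epsilon/2$ of $\D$. Since the plan does not depend on $\fd$, one set of attacks on the target model serves every candidate source model.

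The plan takes a small random step from $x$ and spends the remaining budget on an optimal attack from the new point. The step is designed so that two neighboring inputs receive the same adversarial example. If that example transfers from both, then the residual $\fs-W\fd$ is nearly equal at the two inputs. A spectral gap turns this local agreement into global agreement. Thus the certificate comes from the random start, and the inequalities remain valid if any attack algorithm is run from that start. Exact maximization is used only to make the plan $\eta$-optimal.

No other way of choosing attacks does better in the worst case, even with knowledge of both models.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Fix any $n\ge1$, any norm, and parameters as in case (a) or (b) of Theorem~\ref{thm:main}, with $B\ge7\epsilon$. There are a distribution $\D$ belonging to that case and scalar models with Lipschitz gradients, with $\fs$ being $L$-Lipschitz and $\fd$ being $39L$-Lipschitz, such that $F(\D)\ge LB/9$ and
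\[
F(\D)^2\ge c\Lambda\,R(\pi)^2
\]
for every $\eta$-optimal plan $\pi$ of shift at most $\tau$. In case (b), this holds for $\eta$-optimal plans of any shift.
\end{theorem}

\noindent\textbf{Interpretation of Theorem~\ref{thm:lower}.}
The factor $B^2L^2/\eta^2$ is the cost of using only strong attacks. The factor $B/\tau$ is the cost of crossing gaps in the support of the data. Neither can be reduced by assuming that the models have Lipschitz gradients.

\subsection{One Attack Determines the Gradient Matching Distance}\label{sub:identity}

\textbf{The Small-$\epsilon$ Regime.}
In this subsection and the next we adopt the setting of Liang et al. The norm is Euclidean, the models are $C^1$, and deviations are linearized: $\Ds=D\fs(x)\delta$ and $\Dd=D\fd(x)\delta$, with $|\delta|\le1$. The white-box losses become the operator norms of the Jacobians, and we write $R_0$ for the resulting attack matching distance. An attack is \emph{$\lambda$-efficient} if $|\Ds|^2\ge(1-\lambda)\ell_\star(x)^2$. A plan is $\lambda$-efficient if its attack almost surely is.

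\begin{theorem}\label{thm:identity}
Let $n\ge2$ and $0<\lambda\le1$. There are a $\lambda$-efficient plan with $x\sim\D$ and a real weight $w=w(x,\delta)$, neither depending on $\fd$, such that
\[
G(\D)^2=\E\big[w|\Ds|^2\big]-\E\big[ww'\,v\,a_2\,v'\big],
\]
where $v$ and $a_2$ are given by \eqref{eq:metrics} with $J=\E[w\Dd\Dd^\top]$.
\end{theorem}

\noindent\textbf{Interpretation of Theorem~\ref{thm:identity}.}
This is the identity of \citet[Theorem 3.1]{liang}, with its $n$-vectors and $n\times n$ matrix reduced to scalars and with only nearly optimal attacks. The weights are signed and of order $n/\lambda$, so we make no claim about sample efficiency.

\subsection{Optimal Bounds Between the Gradient and Function Matching Distances}\label{sub:sharp}

Let $h$ and $h'$ be residuals $\fs-g\circ\fd$ attaining $F(\D)$ and $G(\D)$, respectively. Call a map $\beta$-smooth if its Jacobian is $\beta$-Lipschitz in the Frobenius norm. For $\beta$-smooth $h$ and $h'$, \citet[Theorem 3.2]{liang} give model-dependent distributions $\D_1,\D_2$ within $W_1$-distance $\tau$ of $\D$ such that
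\begin{align}
F(\D)^2&\le 2B^2\|Dh'\|_{\D_1}^2+2\beta^2B^2(B-\tau)_+^2,\label{eq:old1}\\
G(\D)^2&\le 6n\tau^{-2}\|h\|_{\D_2}^2+3n\beta^2\tau^2.\label{eq:old2}
\end{align}
We remove both additive terms. For $\theta>0$, define
\[
K(\theta)=\begin{cases}4/(9\theta),&\theta\le1/3,\\ 1+3(1-2\theta)_+^2,&\theta\ge1/3.\end{cases}
\]

\begin{theorem}\label{thm:sharp}
For every $\tau>0$ there is a distribution $\D_1$, independent of the models, with $W_1(\D,\D_1)\le\tau$ and the following properties.
\begin{itemize}
\item[(a)] $F(\D)^2\le B^2K(\tau/B)\,G(\D_1)^2$.
\item[(b)] If $n\ge2$ and $0<\lambda\le1/2$, there is a $\lambda$-efficient plan $\pi$ with $x\sim\D_1$, not depending on $\fd$, such that
$F(\D)^2\le \lambda^{-1}B^2K(\tau/B)\,R_0(\pi)^2$.
\end{itemize}
For all values of the parameters, neither constant can be decreased, even if $\D_1$ and $\pi$ may depend on both models.
\end{theorem}

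\begin{theorem}\label{thm:converse}
Let $h$ be $\beta$-smooth, with $\beta>0$. Let $k$ be the smaller of $n$ and the output dimension of $\fs$, and write $G=G(\D)$. For every $\tau>0$ there is $\D_2$ with $W_1(\D,\D_2)\le\tau$ and
\[
\|h\|_{\D_2}^2\ge\frac{G^3}{8k\beta}\min\Big(\tau,\frac{G}{2\beta}\Big).
\]
For all dimensions and all $G,\beta,\tau>0$, this bound is optimal up to an absolute constant.
\end{theorem}

\noindent\textbf{Interpretation of Theorems~\ref{thm:sharp} and~\ref{thm:converse}.}
For $\tau\ge2B/9$ we have $K\le2$, so Theorem~\ref{thm:sharp}(a) gives \eqref{eq:old1} without its additive term or the $\beta$-smoothness assumption. For smaller $\tau$ it gives the exact cost of removing them. Part (b) shows that using a single strong attack costs exactly a further factor $1/\lambda$.

Theorem~\ref{thm:converse} implies \eqref{eq:old2} for all parameters. Indeed, \eqref{eq:old2} is trivial unless $G>\sqrt3\beta\tau$, and then our bound is at least $3\tau^2G^2/(16k)\ge\tau^2G^2/(6n)$. Unlike \eqref{eq:old2}, it is informative for every $G>0$.

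Our shifts obey the same $W_1$ budget as those of Liang et al., but spend it differently. Their construction moves each point by at most $\tau$, while ours may move a small mass a long way.

\subsection{One Attack Indicates Knowledge Transferability, and Vice Versa}\label{sub:labels}

Take $(\star,\diamond)=(T,S)$. Let $y$ be the ground truth, assumed square-integrable under $\D$ and $\D_\pi$, and let $\mathcal L(\mu)=\min_{g\text{ affine}}\|y-g\circ f_S\|_\mu$. The triangle inequality gives $|\mathcal L(\mu)-F(\mu)|\le\|f_T-y\|_\mu$, as in \citet[Theorem 3.3]{liang}. Theorem~\ref{thm:main} therefore yields the following.

\begin{corollary}
For the plan of Theorem~\ref{thm:main},
\[
\mathcal L(\D)\le\sqrt{C\Lambda}\,R(\pi)+\|f_T-y\|_\D,\qquad
R(\pi)\le2\mathcal L(\D_\pi)+2\|f_T-y\|_{\D_\pi}.
\]
\end{corollary}

\section{Conclusion}

The transfer of one nearly optimal attack per input certifies knowledge transfer, and we have determined the worst-case strength of that certificate. Our results concern population quantities, and we report no experiments. It remains open how close trained networks come to the worst case, and which other data distributions allow a zero shift.

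\begin{thebibliography}{99}
\bibitem[Brascamp and Lieb(1976)]{bl} Brascamp, H.~J. and Lieb, E.~H. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22, 1976.
\bibitem[Czarnecki et~al.(2017)]{czarnecki} Czarnecki, W.~M., Osindero, S., Jaderberg, M., \'Swirszcz, G., and Pascanu, R. Sobolev training for neural networks. In \emph{NeurIPS}, 2017.
\bibitem[Diaconis and Stroock(1991)]{diaconis} Diaconis, P. and Stroock, D. Geometric bounds for eigenvalues of Markov chains. \emph{Ann. Appl. Probab.}, 1, 1991.
\bibitem[Fathi(2019)]{fathi} Fathi, M. Stein kernels and moment maps. \emph{Ann. Probab.}, 47, 2019.
\bibitem[Fawzi et~al.(2018)]{fawzi} Fawzi, A., Fawzi, H., and Fawzi, O. Adversarial vulnerability for any classifier. In \emph{NeurIPS}, 2018.
\bibitem[Flaxman et~al.(2005)]{flaxman} Flaxman, A., Kalai, A., and McMahan, H.~B. Online convex optimization in the bandit setting: gradient descent without a gradient. In \emph{SODA}, 2005.
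\bibitem[Hwang et~al.(2024)]{hwang} Hwang, J., Han, D., Heo, B., Park, S., Chun, S., and Lee, J.-S. Similarity of neural architectures using adversarial attack transferability. In \emph{ECCV}, 2024.
\bibitem[Klartag(2014)]{klartag} Klartag, B. Logarithmically-concave moment measures I. In \emph{Geometric Aspects of Functional Analysis}, Springer, 2014. Numbering as in arXiv:1309.2767.
\bibitem[Liang et~al.(2021)]{liang} Liang, K., Zhang, J.~Y., Wang, B., Yang, Z., Koyejo, O., and Li, B. Uncovering the connections between adversarial transferability and knowledge transferability. In \emph{ICML}, 2021. arXiv:2006.14512.
\bibitem[Madry et~al.(2018)]{madry} Madry, A., Makelov, A., Schmidt, L., Tsipras, D., and Vladu, A. Towards deep learning models resistant to adversarial attacks. In \emph{ICLR}, 2018.
\bibitem[Srinivas and Fleuret(2018)]{srinivas} Srinivas, S. and Fleuret, F. Knowledge transfer with Jacobian matching. In \emph{ICML}, 2018.
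\bibitem[Tram\`er et~al.(2018)]{tramer} Tram\`er, F., Kurakin, A., Papernot, N., Goodfellow, I., Boneh, D., and McDaniel, P. Ensemble adversarial training: attacks and defenses. In \emph{ICLR}, 2018.
\bibitem[West et~al.(2026)]{west} West, K., Schnitzler, T., K\"uppers, B., and Glazunov, M. Adversarial transferability as a layerwise representation probe in robust deep neural networks. arXiv:2612.15845, 2026.
\bibitem[Yang et~al.(2021)]{trs} Yang, Z., Li, L., et~al. TRS: transferability reduced ensemble via encouraging gradient diversity and model smoothness. arXiv:2104.00671, 2021.
\end{thebibliography}

\appendix

\section{An Example Showing That Exact Attacks Are Not Enough}\label{app:example}

On Euclidean $\R^2$, let $f_T(x)=(x_1,x_2/2)$ and $f_S(x)=x_1$, and let $\D$ be uniform on $\{\pm e_2\}$. At every input and every radius, the optimal attacks on both models are $\pm\epsilon e_1$. The resulting deviations are $(\pm\epsilon,0)$ and $\pm\epsilon$. Hence $R(\pi)=0$ for every $0$-optimal plan, and both metrics $\alpha_1,\alpha_2$ of \citet{liang} equal $1$ in both directions. Yet $f_S$ vanishes on the data, so fine-tuning it gives a constant predictor, with loss $1/2$.

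\section{Proofs in Section~\ref{sec:prelim}}\label{app:ls}

\begin{proof}[Proof of Proposition~\ref{prop:ls}]
We follow the least-squares computation of \citet{liang}. For later use we include a bounded real weight $w$, and the proposition is the case $w=1$. Put $P=\E[w\Ds\Dd^\top]$ and $J=\E[w\Dd\Dd^\top]$, and suppose that
\[
\E\big[w|\Ds-W\Dd|^2\big]=\E\big[w|\Ds|^2\big]-2\tr(WP^\top)+\tr(WJW^\top)
\]
is nonnegative for all $W$. This forces $J\succeq0$ and $\ker J\subseteq\ker P$. So $W=PJ^\dagger$ is a minimizer, and the minimum is $\E[w|\Ds|^2]-\tr(PJ^\dagger P^\top)$. By independence, and because $v=|\Ds||\Dd|$,
\[
\tr(PJ^\dagger P^\top)=\E\big[ww'\langle\Ds,\Ds'\rangle\langle\Dd,J^\dagger\Dd'\rangle\big]=\E[ww'\,v\,a_2\,v'].\qedhere
\]
\end{proof}

\section{Proofs in Section~\ref{sec:theory}}\label{app:proofs}

Maximizers, singular vectors and orthonormal frames are always chosen as Borel functions of their arguments. This is possible because each is selected from a nonempty compact set, and the sets have a closed graph.

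\subsection{Proof of Theorem~\ref{thm:main}}

We need two lemmas. The first gives two nearby inputs a common adversarial example. A random pair $(x,x')$ is \emph{exchangeable} if it has the same law as $(x',x)$.

\begin{lemma}\label{lem:shared}
Let $\fs$ be $L$-Lipschitz and let $s=\eta/(4L)\le\epsilon$. Let $(x,x')$ be a bounded exchangeable pair with $\|x-x'\|\le2s$, and put $z=(x+x')/2$. Let $\tilde x=\tilde x(z)$ maximize $|\fs(\cdot)-\fs(z)|$ on the ball of radius $\epsilon-s$ about $z$. Then $\tilde x-x$ is $\eta$-optimal at $x$, and every continuous $h$ satisfies
\[
\E|h(x)-h(x')|^2\le4\,\E|h(\tilde x)-h(x)|^2 .
\]
\end{lemma}

\begin{proof}
Since $\|x-z\|\le s$, we have $\|\tilde x-x\|\le\epsilon$. Let $\delta^*$ be an optimal attack at $x$ and put $u=z+(1-s/\epsilon)\delta^*$. Then $\|u-z\|\le\epsilon-s$ and $\|u-(x+\delta^*)\|\le2s$. Therefore
\[
|\fs(\tilde x)-\fs(x)|\ge|\fs(\tilde x)-\fs(z)|-Ls\ge|\fs(u)-\fs(z)|-Ls\ge\ell_\star(x)-4Ls .
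\]
The pairs $(x,\tilde x)$ and $(x',\tilde x)$ have the same law, so the last claim follows from the triangle inequality in $L^2$.
\end{proof}

The second lemma supplies the pair for log-concave data. It uses the following results of \citet[Section 1, Theorem 1.1, Proposition 4.1 and Remark 4.2]{klartag}.

\begin{quote}
Let $\mu$ be a centered probability measure with density $e^{-V}$ on an open convex set $\Omega\subseteq\{u\in\R^k:|u|\le r\}$. Suppose that $V$ is convex and smooth, and that $V$ and each of its derivatives are bounded on $\Omega$. Then there is a smooth $\psi:\R^k\to\R$ with positive definite Hessian such that $\nabla\psi$ is a diffeomorphism onto $\Omega$ carrying $e^{-\psi}du$ to $\mu$, and
\[
\tr\nabla^2\psi\le2r^2\quad\text{everywhere}.
\]
Moreover, the diffusion with generator $\mathcal Aq=e^{\psi}\operatorname{div}\big(e^{-\psi}(\nabla^2\psi)^{-1}\nabla q\big)$ does not explode.
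\end{quote}

This diffusion is reversible with respect to $e^{-\psi}du$. Its spectral gap is at least $1$, by the inequality of \citet{bl}: under $e^{-\psi}du$, one has $\Var q\le\E\langle(\nabla^2\psi)^{-1}\nabla q,\nabla q\rangle$.

\begin{lemma}\label{lem:pair}
Let $\mu$ be a log-concave probability measure on the closed Euclidean unit ball of $\R^k$, and let $0<\rho\le1$. There is an exchangeable pair $(Z,Z')$ with marginals $\mu$ and $|Z-Z'|\le\rho$ such that every continuous vector-valued $h$ satisfies
\[
\Var_\mu h\le51200\,\rho^{-2}\,\E|h(Z)-h(Z')|^2 .
\]
\end{lemma}

\begin{proof}
\emph{Reduction.} Convolve $\mu$ with $N(0,\sigma^2I)$ and condition on the open ball of radius $2$. After centering, the resulting measure satisfies Klartag's hypotheses with $r=4$. It suffices to prove the conclusion for these measures. Indeed, before centering they converge weakly to $\mu$ as $\sigma\to0$, and the laws of their pairs lie on a common compact set. Any weak limit point is exchangeable, has marginals $\mu$, and is supported on $\{|Z-Z'|\le\rho\}$. The inequality passes to the limit once $h$ is extended continuously to $\R^k$. We thus assume that $\mu$ satisfies those hypotheses with $r=4$.

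\emph{The diffusion.} Let $(X_t)_{t\in\R}$ be the stationary diffusion and put $Y_t=\nabla\psi(X_t)$. This is a continuous reversible Markov process with marginals $\mu$. Since $\mathcal A\,\partial_i\psi=e^\psi\partial_i(e^{-\psi})=-\partial_i\psi$, It\^o's formula gives, for $t\ge0$,
\[
Y_t-Y_0=M_t-\int_0^tY_u\,du,\qquad
d\tr\langle M\rangle_t=2\tr\nabla^2\psi(X_t)\,dt\le4r^2dt,
\]
where $M$ is a continuous martingale with $M_0=0$. The drift of $|M_t|^{2p}$ is at most $4r^2p(2p-1)|M_t|^{2p-2}$. Applying this for $p=1,2,3$ gives $\E[|M_t|^6\mid Y_0]\le15(4r^2t)^3$. We also have $|Y_u|\le r$ and $2\cdot15^{1/6}+1<5$. By stationarity and reversibility,
\begin{equation}\label{eq:moment}
\E\big[|Y_{t'}-Y_t|^6\,\big|\,Y_t\big]\le(5r)^6|t'-t|^3\qquad\text{whenever }|t'-t|\le1 .
\end{equation}
Put $T=(\rho/(10r))^2\le1$. The spectral gap, applied to each coordinate of $h\circ\nabla\psi$, gives
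\begin{equation}\label{eq:gap}
\E|h(Y_T)-h(Y_0)|^2\ge2(1-e^{-T})\Var_\mu h\ge T\Var_\mu h .
\end{equation}

\emph{Cutting long steps.} A dyadic subinterval $I=[I^-,I^+]$ of $[0,T]$ has level $j(I)=j$ if its length is $2^{-j}T$. Call $I$ \emph{short} if $|Y_{I^+}-Y_{I^-}|\le\rho$. Call it a \emph{leaf} if it is short and is contained in no larger short dyadic interval. By uniform continuity of the path, the leaves form a finite partition of $[0,T]$, so $\sum_{\text{leaves}}2^{-j(I)}=1$. By Cauchy--Schwarz,
\begin{equation}\label{eq:leaves}
|h(Y_T)-h(Y_0)|^2\le\sum_{\text{leaves}}2^{j(I)}|h(Y_{I^+})-h(Y_{I^-})|^2 .
\end{equation}
Define a symmetric measure $Q$ on pairs of points by
\[
\int q\,dQ=\E\sum_{\text{leaves}}2^{j(I)}\,\frac{q(Y_{I^-},Y_{I^+})+q(Y_{I^+},Y_{I^-})}2\qquad(q\ge0).
\]
It is supported on pairs at distance at most $\rho$.

We bound its marginal $\nu$. Fix an interval $I$ of level $j\ge1$ and an endpoint $t$ of $I$. If $I$ is a leaf, its parent is not short. One of the parent's two endpoints $t'$ then satisfies $|Y_{t'}-Y_t|>\rho/2$. Since $|t'-t|\le2^{1-j}T$, Markov's inequality and \eqref{eq:moment} give
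\[
\Pr(I\text{ is a leaf}\mid Y_t)\le2\,(10r/\rho)^6(2^{1-j}T)^3=16\cdot8^{-j}.
\]
This bound is trivially true for $j=0$ as well. There are $2^j$ intervals of level $j$, and each $Y_t$ has law $\mu$. Hence
\[
\nu\le\sum_{j\ge0}2^j\cdot2^j\cdot16\cdot8^{-j}\,\mu=32\mu .
\]
Let the law of $(Z,Z')$ be $Q/32$ plus the measure $\mu-\nu/32$ placed on the diagonal. This law is symmetric and has marginals $\mu$. By \eqref{eq:gap} and \eqref{eq:leaves}, $\E|h(Z)-h(Z')|^2\ge(T/32)\Var_\mu h$, and $T/32=\rho^2/51200$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In each case we construct an exchangeable pair with $\|x-x'\|\le\eta/(2L)$, and let $\pi$ be the law of $(x,\tilde x-x)$ from Lemma~\ref{lem:shared}. This plan is $\eta$-optimal and does not depend on $\fd$. Let $W$ attain $R=R(\pi)$ and put $h=\fs-W\fd$. Then
\begin{equation}\label{eq:energy}
\E|h(\tilde x)-h(x)|^2=R^2,\qquad \E|h(x)-h(x')|^2\le4R^2 .
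\end{equation}
We will find a vector $b$ and a number $A\ge36$ such that
\begin{equation}\label{eq:goal}
\|h-b\|_\D^2\le AR^2\qquad\text{and}\qquad\E|h(x)-b|^2\le AR^2 .
\end{equation}

\emph{Case (a).} Let $N=\lceil2BL/\eta\rceil\le3BL/\eta$ and $p=2\tau/B\le1$. Draw $X\sim\D$ and put $X_j=x_0+(j/N)(X-x_0)$ for $0\le j\le N$. With probability $1-p$, set $x=x'=X$. Otherwise choose $j$ uniformly from $\{1,\dots,N\}$, and let $(x,x')$ be $X_{j-1},X_j$ in uniformly random order. Then $\|x-x'\|\le B/N\le\eta/(2L)$, and the shift is at most $\E\|x-X\|\le pB/2=\tau$. By Cauchy--Schwarz and \eqref{eq:energy},
\[
\E\max_j|h(X_j)-h(x_0)|^2\le N\,\E\sum_{j=1}^N|h(X_j)-h(X_{j-1})|^2
=\frac{N^2}p\E|h(x)-h(x')|^2\le18\Lambda R^2 .
\]
Both $X$ and $x$ are among the points $X_j$. So \eqref{eq:goal} holds with $b=h(x_0)$ and $A=18\Lambda\ge36$.

\emph{Case (b).} Apply Lemma~\ref{lem:pair} to the latent law with $\rho=\eta/(2BL)$, and set $(x,x')=(\Phi(Z),\Phi(Z'))$. Then $x\sim\D$ and $\|x-x'\|\le\eta/(2L)$. The lemma, applied to $h\circ\Phi$, and \eqref{eq:energy} give \eqref{eq:goal} with $b=\E_\D h$ and $A=819200\Lambda$.

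\emph{Conclusion.} The first half of \eqref{eq:goal} gives $F(\D)^2\le AR^2$. The second half and \eqref{eq:energy} give
\[
\E|h(\tilde x)-b|^2\le(\sqrt A+1)^2R^2\le\tfrac{49}{36}AR^2.
\]
Hence $F(\D_\pi)^2\le\frac{85}{72}AR^2\le C\Lambda R^2$. Finally, let $h_\pi$ be a residual attaining $F(\D_\pi)$. Then
\[
R^2\le\E|h_\pi(\tilde x)-h_\pi(x)|^2\le2\E|h_\pi(\tilde x)|^2+2\E|h_\pi(x)|^2=4F(\D_\pi)^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We build a function on $\R$ whose optimal attacks of radius $1$ have length exactly $1$ and stay inside blocks of length $5/2$. A function with period $1$ inside each block is invisible to these attacks, but it can still grow from block to block.

Let $\omega=4\pi/5$ and
\[
\phi(t)=\frac{2t}3-\frac{\sin\omega t}{3\omega},\qquad\text{so that}\quad\tfrac13\le\phi'\le1 .
\]
The $j$th block is $[t_j,t_{j+1}]$, where $t_j=5j/2$. For $m\in\{1,2,\dots,\infty\}$, define $S_m$ by $S_m(0)=0$ and
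\[
S_m'(t)=\sin\big(2\pi(t-t_j)\big)\ \text{ on block $j$ if }-m\le j<m,\qquad S_m'=0\ \text{ elsewhere}.
\]
Then $S_m$ is $1$-Lipschitz and has a Lipschitz derivative. It increases by $1/\pi$ across each block with $-m\le j<m$. Moreover, $S_m(t+1)=S_m(t)$ whenever $t$ and $t+1$ lie in one block.

\begin{lemma}\label{lem:stairs}
If $|u|\le1$ and $|\phi(t+u)-\phi(t)|\ge\max_{|u'|\le1}|\phi(t+u')-\phi(t)|-\gamma$, then
$|S_m(t+u)-S_m(t)|\le7\gamma$.
\end{lemma}

\begin{proof}
Suppose that $u\ge0$. Comparison with $u'=1$ gives $1-u\le3\gamma$, since $\phi'\ge1/3$. Comparison with $u'=-1$ gives
\[
-\gamma\le\phi(t+1)-2\phi(t)+\phi(t-1)=\frac{2(1-\cos\omega)}{3\omega}\sin\omega t .
\]
Let $t'$ be a point nearest to $t$ in the set $\bigcup_j[t_j,t_j+5/4]$, which is where the sine is nonnegative. Put $\rho=|t-t'|\le5/8$. If $\rho>0$, then $\sin\omega t=-\sin\omega\rho\le-2\omega\rho/\pi$. Since $1-\cos\omega\ge3/2$, we obtain $\rho\le2\gamma$. The points $t'$ and $t'+1$ lie in one block, so
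\[
|S_m(t+u)-S_m(t)|\le|t+u-t'-1|+|t-t'|\le7\gamma .
\]
For $u<0$, the same argument applies with the set $\bigcup_j[t_j+5/4,t_{j+1}]$ and the points $t'$ and $t'-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose a unit vector $e$ and a linear functional $e^*$ of norm $1$ with $e^*(e)=1$. Put $t=e^*(x)/\epsilon$ and $b=B/\epsilon\ge7$. For $m$ and $0<\kappa\le12\pi$ chosen below, set
\[
\fs(x)=L\epsilon\,\phi(t),\qquad\fd(x)=L\epsilon\,\big(\phi(t)-\kappa S_m(t)\big).
\]
These models have the stated regularity. As $\delta$ ranges over the $\epsilon$-ball, $u=e^*(\delta)/\epsilon$ ranges over $[-1,1]$. Lemma~\ref{lem:stairs} with $\gamma=\eta/(L\epsilon)$ shows that every $\eta$-optimal attack, at every input, satisfies
\begin{equation}\label{eq:invisible}
|\Ds-\Dd|\le7\kappa\eta .
\end{equation}

\emph{Case (a).} Let $\D$ be uniform on $\{\pm Be\}$. Take $m=\lfloor(b-2)/5\rfloor$, so that $m\ge b/12$ and $t_m+1\le b/2$. Take $\kappa=\pi\phi(b)/m\le12\pi$. Since $S_m(\pm b)=\pm m/\pi$, the model $\fd$ vanishes on the data. Hence $F(\D)=L\epsilon\phi(b)\ge LB/3$.

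The left side of \eqref{eq:invisible} is zero unless $|t|\le b/2$. Such inputs are at distance at least $B/2$ from both data points, so they have probability at most $2\tau/B$ under a plan of shift at most $\tau$. Taking $W=1$ gives
\[
R(\pi)^2\le\frac{2\tau}B(84\pi\eta)^2\le\frac{18(84\pi)^2}{\Lambda}F(\D)^2 .
\]

\emph{Case (b).} Let $\D$ be uniform on the segment $[-Be,Be]$, which is latent log-concave at scale $B$. Take $m=\infty$ and $\kappa=5\pi/3$. Then $\fd$ has period $5/2$ in $t$. Choose a multiple $a$ of $5/2$ in $[b/2,b]$. Viewed as a function of $t$, every residual $h=\fs-g\circ\fd$ satisfies $h(t+a)-h(t)=2L\epsilon a/3\ge LB/3$. Thus
\[
b\,(LB/3)^2\le\int_{-b}^0|h(t+a)-h(t)|^2dt\le4\int_{-b}^bh(t)^2dt=8b\,\|h\|_\D^2 ,
\]
and so $F(\D)\ge LB/9$. By \eqref{eq:invisible}, every $\eta$-optimal plan has $R(\pi)\le37\eta$, whatever its shift. These two bounds prove the claim.
\end{proof}

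\subsection{Proof of Theorem~\ref{thm:identity}}

Let $u$ be a top right singular vector of $D\fs(x)$. For any unit vector $\xi\perp u$, the vectors $D\fs(x)u$ and $D\fs(x)\xi$ are orthogonal. Therefore
\begin{equation}\label{eq:tilt}
\delta=\sqrt{1-\lambda}\,u+\sqrt\lambda\,\xi
\end{equation}
is a $\lambda$-efficient attack.

Put $M=(n-1)/\lambda$. With probability $1/2$, use \eqref{eq:tilt} with $\xi$ uniform on the unit sphere of $u^\perp$, and set $w=2M$. Otherwise use $\delta=u$, and set $w=2-2M(1-\lambda)$. Then
\[
\E[w\,\delta\delta^\top\mid x]=M(1-\lambda)uu^\top+(I-uu^\top)+\big(1-M(1-\lambda)\big)uu^\top=I .
\]
It follows that $\E[w|\Ds-W\Dd|^2]=\|D\fs-WD\fd\|_\D^2\ge0$ for every $W$. Minimizing over $W$ as in Appendix~\ref{app:ls} proves the identity.\qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

Put $\theta=\tau/B$ and $K=K(\theta)$. One auxiliary function gives both the upper and the lower bounds.

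\begin{lemma}\label{lem:profile}
There are constants $a,b\ge0$ and a nondecreasing $C^1$ function $\varphi$ on $[0,1]$, with $\varphi(0)=0$ and $\varphi(1)=1$, such that
\[
(\varphi')^2=a+b\varphi,\qquad\int_0^1\varphi\le\theta,\qquad\int_0^1(\varphi')^2=a+b\theta=K .
\]
\end{lemma}

\begin{proof}
For $\theta\le1/3$, put $p=3\theta$ and take $\varphi(t)=(t-1+p)_+^2/p^2$, $a=0$ and $b=4/p^2$. Then $\int\varphi=\theta$ and $b\theta=4/(9\theta)$.

For $\theta\ge1/3$, put $q=3(1-2\theta)_+\in[0,1]$ and take $\varphi(t)=(1-q)t+qt^2$, $a=(1-q)^2$ and $b=4q$. Then $\int\varphi=\min(\theta,1/2)$ and $\int(\varphi')^2=1+q^2/3=K$. This equals $a+b\theta$ also when $\theta>1/2$, because then $b=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{Upper bounds.} Draw $X\sim\D$ and, independently, $t$ uniform on $[0,1]$. Let $\D_1$ be the law of $x=X-\varphi(t)(X-x_0)$. Then $W_1(\D,\D_1)\le B\int\varphi\le\tau$. Put $e=(X-x_0)/B$, so that $|e|\le1$. For any $C^1$ map $h$,
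\[
h(X)-h(x_0)=B\int_0^1\varphi'(t)\,Dh(x)e\,dt .
\]
Cauchy--Schwarz gives
\begin{equation}\label{eq:ray}
\Var_\D h\le B^2K\,\E|Dh(x)e|^2 .
\end{equation}
Take $h=\fs-W\fd$, bound $|Dh(x)e|$ by $\|Dh(x)\|_F$, and minimize over $W$. This proves (a).

For (b), let $u$ be a top right singular vector of $D\fs(x)$. Choose a unit vector $\xi\perp u$ with $e\in\operatorname{span}(u,\xi)$. Use the attack \eqref{eq:tilt} with an independent uniform sign on $\xi$. Given $X$ and $t$, the mean of $\delta\delta^\top$ is
\[
(1-\lambda)uu^\top+\lambda\xi\xi^\top\succeq\lambda\,ee^\top,
\]
because $\lambda\le1/2$. So $\E|Dh(x)e|^2\le\lambda^{-1}\E|Dh(x)\delta|^2$, and \eqref{eq:ray} proves (b).

\emph{Optimality.} By scaling, assume that $B=1$. Let $\D$ be uniform on $\{\pm e_1\}$, and let $\chi$ be the odd $C^1$ function with $\chi'(t)=\sqrt{a+b(1-|t|)_+}$. The substitution $s=\varphi(t)$ gives
\[
\chi(1)=\int_0^1\sqrt{a+bs}\,ds=\int_0^1(\varphi')^2=K .
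\]
The distance from $x$ to the support of $\D$ is at least $(1-|x_1|)_+$. Hence every $\mu$ with $W_1(\D,\mu)\le\theta$ satisfies $\E_\mu\chi'(x_1)^2\le a+b\theta=K$.

For (a), take $\fs=\chi(x_1)$ and $\fd=0$. Then $F(\D)^2=K^2$, while $G(\mu)^2\le K$ for all such $\mu$.

For (b), take $\fs=(x_2,\zeta\chi(x_1))$ and $\fd=x_2$, where $0<\zeta^2(a+b)<1$. Then $F(\D)^2=\zeta^2K^2$ and $\ell_\star\equiv1$. Every $\lambda$-efficient attack satisfies
\[
1-\lambda\le\delta_2^2+\zeta^2(a+b)\delta_1^2\le1-\big(1-\zeta^2(a+b)\big)\delta_1^2 .
\]
Taking $W=(1,0)^\top$, we obtain $R_0(\pi)^2\le\zeta^2K\lambda/(1-\zeta^2(a+b))$ for every $\lambda$-efficient plan of shift at most $\theta$. Letting $\zeta\to0$ shows that the constant $K/\lambda$ cannot be decreased.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}

\emph{The inequality.} We may assume that $G>0$. Put $r=G/(2\beta)$. For each $x$, choose $U\in\R^{n\times k}$ with orthonormal columns whose span contains the row space of $Dh(x)$. Let $u$ and $\xi$ be uniform on the unit ball and the unit sphere of $\R^k$, respectively. The divergence theorem gives
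\[
r\,\E_u[Dh(x+rUu)U]=k\,\E_\xi[h(x+rU\xi)\,\xi^\top].
\]
The functions $\sqrt k\,\xi_i$ are orthonormal in $L^2$. Bessel's inequality and $\beta$-smoothness therefore give
\[
\|Dh(x)\|_F=\|Dh(x)U\|_F\le\frac{\sqrt k}r\big(\E_\xi|h(x+rU\xi)|^2\big)^{1/2}+\beta r .
\]
Let $\nu$ be the law of $x+rU\xi$ for $x\sim\D$. Taking $L^2(\D)$ norms yields
\[
G\le\|Dh\|_\D\le\frac{\sqrt k}r\|h\|_\nu+\frac G2,
\]
so $\|h\|_\nu^2\ge r^2G^2/(4k)$. Set $p=\min(1,\tau/r)$ and $\D_2=(1-p)\D+p\nu$. Then $W_1(\D,\D_2)\le pr\le\tau$, and
\[
\|h\|_{\D_2}^2\ge\frac{p\,r^2G^2}{4k}=\frac{G^3}{8k\beta}\min\Big(\tau,\frac G{2\beta}\Big).
\]

\emph{Optimality.} Let $\D$ be the point mass at $0$ and let $\fd=0$. Write $z$ for the first $k$ coordinates of $x$. Put $\rho=3G/\beta$ and
\[
\fs(x)=\frac G{\sqrt k}\,z\,e^{-|z|^2/(2\rho^2)},
\]
padded with zero coordinates if necessary. Then $h=\fs$ and $G(\D)=G$.

The Jacobian of $ze^{-|z|^2/2}$ is $(I-zz^\top)e^{-|z|^2/2}$. Its derivative in any unit direction has Frobenius norm at most
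\[
\big((2+\sqrt k)|z|+|z|^3\big)e^{-|z|^2/2}\le(2+\sqrt k)e^{-1/2}+(3/e)^{3/2}\le3\sqrt k .
\]
After rescaling, this shows that $h$ is $\beta$-smooth. Finally, $|h(x)|^2\le(G^2\rho/k)\min(|x|,\rho)$. So every $\mu$ with $W_1(\D,\mu)\le\tau$ satisfies
\[
\|h\|_\mu^2\le\frac{3G^3}{k\beta}\min\Big(\tau,\frac{3G}\beta\Big),
\]
which is at most $144$ times the bound in the theorem.\qed

\end{document}
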